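# The Price of Selfish Channel State Reporting for Energy-Efficient Power Allocation in Large Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-efficient base station spends less power on better channels, so users who maximize their expected SNR gain by misreporting their Channel State Information (CSI). We ask how much of the resulting loss no allocation rule can avoid. Fading is i.i.d. with a known law of finite mean, and the cell's utility is the time average of the sum of the users' bit/Joule ratios. Rules may randomize and remember past reports, but cannot charge money or verify a report. In the limit of many slots and then many users, at a fixed power budget per user, we determine the best equilibrium utility and give an algorithm that approaches it in every Nash equilibrium. This utility is at least $(13-5\sqrt5)/2\approx 90.98\%$ of the optimum with true CSI. The bound holds for every such fading law, every budget, and every continuous nondecreasing packet success function with $f(\gamma)=o(\gamma)$ at zero, and the constant is sharp over this class. If users maximize their Shannon rate instead, no positive fraction can be guaranteed for all fading laws.

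**Keywords:** Energy Efficiency, Power Allocation, Feedback, Mechanism Design

## I. Introduction

Energy-efficient power allocation in the downlink relies on channel gains that only the mobile users can measure. Mériaux, Valentin, Lasaulce and Kieffer [1] studied a base station that maximizes bits per Joule while each user chooses its report to maximize its own SNR. For their algorithm, the only pure equilibrium spends the whole power budget and splits it evenly. The feedback then carries no information, and their simulations show greater damage at the larger budget.

This result concerns one algorithm. An operator would also like to know whether a better one exists: *which part of the loss is caused by selfish reporting itself?*

A standard remedy is to check the statistics of the reports over many slots. Here it meets an obstacle. A watt is worth most to a user when its channel is good, whereas energy efficiency calls for channel inversion among the served users. A user can therefore profit by exchanging the reports of its good and bad slots, and no statistical test detects the exchange. We show that this obstacle is real, but that in large cells its cost is bounded by a small universal constant.

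### A. Contributions

We keep the utilities of [1] and assume i.i.d. fading with a known law (Sec. III).

1. We show that, in every equilibrium of every rule, a user's expected power is nondecreasing in its channel gain. In the limit of long frames and many users, this is the only constraint that selfishness imposes. We give an algorithm that approaches the constrained optimum in all its Nash equilibria and meets the sum power constraint in every slot.
2. We prove that, in this limit, the constrained optimum is at least
$$\rho=\frac{13-5\sqrt5}{2}=0.9098\ldots$$
times the optimum with true CSI. No larger constant holds for all efficiency functions and fading laws. We also give an explicit bound for finitely many users.
3. We show that the loss over long frames vanishes as the budget per user grows. The fragility of high-power cells observed in [1] can thus be removed by changing the rule.
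4. We show that the users' payoff matters. Maximizing SNR and maximizing Shannon rate lead to the same pure equilibria in [1], but for rate-maximizing users no constant guarantee holds for all fading laws.

### B. Paper Structure

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV studies power allocation under the monotonicity constraint, derives $\rho$, and presents the algorithm. Sec. V analyzes the reporting game and contains the main result, Theorem 2. Sec. VI evaluates the results for Rayleigh fading.

## II. Related Work and Novelty

The first related field is resource allocation with untrusted CSI. The closest work is [1], which uses the energy efficiency metric of [2] and the efficiency function of [3]. Kavitha et al. [4], [5] obtain truthful equilibria for throughput-optimal and $\alpha$-fair scheduling by using the statistics of the reports. Their target schedulers favor better channels, so the obstacle described above does not arise. We know of no earlier bound on the energy efficiency that the best rule can retain.

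The second field is mechanism design. Replacing payments by quotas on reports is due to Jackson and Sonnenschein [6]; see [7], [8] for the link with monotone rules. Undetectable permutations of reports, which we use in Proposition 1, appear in [9]. From Escobar and Toikka [10] we take the idea of testing each user against the reports of the others and simulating the reports of a user who fails. Related guarantees without payments appear in [11].

A conflict between the designer's preferred allocation and monotonicity is called non-responsiveness [12]. Ironing [13] is the usual way to restore monotonicity, and lotteries are known to help in some such problems [14]. Ironing loses no expected social welfare [15], but it can lose an unbounded factor for nonlinear objectives [16].

These works explain which rules can be implemented. They do not bound the resulting loss of energy efficiency. Our main novelty is the sharp bound on this loss, which comes from the way bits per Joule scale with the channel gain.

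## III. System Model

### A. Wireless Scenario

One base station serves $K$ users on separate subbands during a frame of $T$ slots. In slot $t$ it allocates powers $p_{k,t}\ge0$ with $\sum_k p_{k,t}\le P$. The normalized gain of user $k$ is $x_{k,t}=|h_{k,t}|^2/\sigma^2$, and its SNR is $p_{k,t}x_{k,t}$.

The gains are i.i.d. over users and slots. Their law $F$ on $(0,\infty)$ has finite mean and is known to everybody. User $k$ alone observes $x_{k,t}$, at the start of slot $t$. Inside expectations, $x$ has law $F$.

### B. Energy-Efficient Utility of the Cell

The packet success rate $f:[0,\infty)\to[0,1]$ is continuous, nondecreasing and not identically zero, with $f(\gamma)=o(\gamma)$ as $\gamma\to0$. This includes $f(\gamma)=e^{-a/\gamma}$ from [1]. Put $\phi(\gamma)=f(\gamma)/\gamma$ and $\phi(0)=0$. This function attains its maximum $\phi^*$ at some $\gamma^*>0$.

With the transmission rate normalized to one, the utility associated with a user is
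$$u(p,x)=\frac{f(px)}{p}=x\,\phi(px),\qquad u(0,x)=0,$$
and the utility of the cell is
$$U=\frac1T\,\mathbb E\sum_{t}\sum_k u(p_{k,t},x_{k,t}).\tag{1}$$

With true CSI and at most $b$ Watts per user, the optimum is
$$U_b^\star=\mathbb E\max\Big\{\sum_k u(p_k,x_k):\ \sum_kp_k\le P,\ 0\le p_k\le b\Big\}.$$
The unrestricted optimum is $U^\star=U^\star_P$. The equilibrium of [1] yields $U^{\rm unif}=K\,\mathbb E\,u(P/K,x)$.

## IV. Energy-Efficient Power Allocation

### A. Optimization Problem

A *lottery* is a random power taking finitely many values. For $b\in(0,\infty]$ and a fixed gain $x$, let
$$\Psi_b(m,x)=\sup\{\mathbb E\,u(Y,x):\ Y\text{ a lottery},\ 0\le Y\le b,\ \mathbb EY\le m\}.$$
This function is concave and nondecreasing in $m$. By Jensen's inequality, any random power in $[0,b]$ with mean $m$ yields at most $\Psi_b(m,x)$.

A *profile* $m(\cdot)\ge0$ assigns a mean power to each gain. For a budget $\bar p>0$ per user, define
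$$\begin{aligned}
V_b(\bar p)&=\sup\{\mathbb E\,\Psi_b(m(x),x):\ \mathbb E\,m(x)\le\bar p\},\\
V_b^\uparrow(\bar p)&=\sup\{\mathbb E\,\Psi_b(m(x),x):\ \mathbb E\,m(x)\le\bar p,\ m\text{ nondecreasing}\}.
\end{aligned}$$
We omit the index when $b=\infty$. By monotone convergence, $V_b\to V$ and $V_b^\uparrow\to V^\uparrow$ as $b\to\infty$. Averaging the profiles $\mathbb E[p_k\mid x_k=x]$ of an optimal allocation over $k$ and using concavity gives
$$U_b^\star\le K\,V_b(P/K).\tag{2}$$

It will be convenient to quantize the gains. Let $b<\infty$ and $\delta>0$. The function $u$ is uniformly continuous on compact sets and satisfies $u\le\phi^*x$. Hence we can cut $(0,\infty)$ into consecutive intervals $I_1,\dots,I_L$ and choose $x_\ell\in I_\ell$ such that
$$\mathbb E\max_{p\le b}|u(p,x)-u(p,x_{\ell(x)})|\le\delta,\tag{3}$$
where the *level* $\ell(x)$ is the index of the interval containing $x$. We choose cut points $\xi_1<\dots<\xi_{L-1}$ that are not atoms of $F$. We merge intervals of probability zero into a neighbor, so that $\pi_\ell=\Pr(x\in I_\ell)>0$.

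By (3) and concavity, every profile $m$ of finite mean admits lotteries $Y_\ell\le b$ with
$$\mathbb EY_\ell\le\mathbb E[m(x)\mid x\in I_\ell],\qquad \sum_\ell\pi_\ell\,\mathbb E\,u(Y_\ell,x_\ell)\ge\mathbb E\,\Psi_b(m(x),x)-2\delta.\tag{4}$$

### B. Cost of the Monotonicity Constraint

**Theorem 1.** *For all $f$, $F$, $\bar p$ and $b\in(0,\infty]$,*
$$V_b^\uparrow(\bar p)\ge\rho\,V_b(\bar p).$$
*For $b=\infty$, the constant $\rho$ cannot be increased, even for smooth S-shaped $f$ and channels with two states.*

Write $\varepsilon=1-\rho=(5\sqrt5-11)/2$. The constant enters through the identity
$$4\varepsilon(1-z)-z^2(\rho-z)=\big(z-3+\sqrt5\big)^2\Big(z+\frac{\sqrt5-1}{2}\Big),$$
which gives
$$\frac{z^2(\rho-z)}{1-z}\le4\varepsilon\qquad(0\le z<1).\tag{5}$$
The next lemma compares lowering the power on a weak channel with raising it on a strong one.

**Lemma 1.** *If $0<x\le y$ and $0\le q<m<p\le b$, then*
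$$\frac{\rho\,u(p,x)-\Psi_b(m,x)}{p-m}\le\frac{\Psi_b(m,y)-\rho\,u(q,y)}{m-q}.\tag{6}$$

*Proof.* Dividing all powers by $m$ and multiplying all gains by $m$, we may assume $m=1$. Put $\gamma=px>x$ and $\gamma'=qy<y$.

*Case $\gamma'>\gamma$.* Using power $p$ with probability $z=1/p$ gives $\Psi_b(1,x)\ge z\,u(p,x)$. By (5), the left side of (6) is at most
$$f(\gamma)\,\frac{z^2(\rho-z)}{1-z}\le4\varepsilon f(\gamma).$$
Since $\Psi_b(1,y)\ge u(q,y)$, the right side is at least $\varepsilon f(\gamma')/(q(1-q))\ge4\varepsilon f(\gamma')$. As $f$ is nondecreasing, (6) holds.

*Case $\gamma'\le\gamma$.* Both SNR values can be reached at both gains with power at most $b$. Let $\psi(s)$ be the maximum of $\mathbb E\,\phi(\Gamma)$ over random $\Gamma\in\{0,\gamma',\gamma\}$ with $\mathbb E\,\Gamma\le s$. Then $\Psi_b(1,x)\ge x\psi(x)$ and $\Psi_b(1,y)\ge y\psi(y)$, and $\psi\ge\phi$ at $\gamma$ and $\gamma'$. So it suffices to prove
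$$x^2\,\frac{\rho\psi(\gamma)-\psi(x)}{\gamma-x}\le y^2\,\frac{\psi(y)-\rho\psi(\gamma')}{y-\gamma'}.\tag{7}$$

The function $\psi$ is concave, piecewise linear, zero at $0$ and eventually constant. It is therefore a nonnegative combination of functions $\min\{s,s_0\}$. Inequality (7) is linear in $\psi$, so after rescaling we may take $\psi(s)=\min\{s,1\}$.

The left side of (7) is negative if $x\ge1$. If $x<1$, its fraction increases with $\gamma$ on $(x,1]$ and equals $(\rho-x)/(\gamma-x)$ for $\gamma\ge1$. The left side is then at most $x^2(\rho-x)^+/(1-x)$. By (5), it is in all cases at most $\min\{x^2,4\varepsilon\}$.

The right side of (7) is at least $y^2$ if $y\le1$. If $y>1$, its fraction is monotone in $\gamma'$ on $[0,1]$ and increasing on $[1,y)$, so it is smallest at $\gamma'=0$ or $\gamma'=1$. The right side is then at least $\min\{y,\ \varepsilon y^2/(y-1)\}\ge4\varepsilon$. In all cases it is at least $\min\{y^2,4\varepsilon\}$. Since $x\le y$, (7) follows. ∎

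*Proof of Theorem 1.* For the lower bound it suffices to treat $b<\infty$. Take a profile feasible for $V_b(\bar p)$ and lotteries as in (4), and put $n_\ell=\mathbb EY_\ell$.

We iron these means. Let $m_1\le\dots\le m_L$ be the slopes of the greatest convex minorant of the points $\big(\sum_{j\le\ell}\pi_j,\sum_{j\le\ell}\pi_jn_j\big)$, $0\le\ell\le L$. Then $0\le m_\ell\le b$ and $\sum\pi_\ell m_\ell=\sum\pi_\ell n_\ell\le\bar p$.

Consider a maximal block of levels with common slope $m$. The sum of $\pi_\ell(n_\ell-m)$ is nonnegative over every initial segment of the block, and zero over the whole block. If $m=0$, the block contributes no utility. Otherwise, for $\ell$ in the block, let $\lambda_\ell$ be the supremum of $0$ and of all numbers
$$\frac{\rho\,u(p,x_j)-\Psi_b(m,x_j)}{p-m},\qquad m<p\le b,\quad j\le\ell\text{ in the block}.$$

The sequence $\lambda_\ell$ is nondecreasing. The right side of (6) is nonnegative, so Lemma 1 shows that $\lambda_\ell$ is at most this right side for $y=x_\ell$ and every $q<m$. Therefore
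$$\rho\,u(p,x_\ell)\le\Psi_b(m,x_\ell)+\lambda_\ell(p-m)\qquad\text{for all }p\in[0,b].$$
Substitute $p=Y_\ell$, take expectations, and sum over the block with weights $\pi_\ell$. Summation by parts gives $\sum\pi_\ell\lambda_\ell(n_\ell-m)\le0$. Adding the blocks, we obtain
$$\rho\sum_\ell\pi_\ell\,\mathbb E\,u(Y_\ell,x_\ell)\le\sum_\ell\pi_\ell\Psi_b(m_\ell,x_\ell)\le V_b^\uparrow(\bar p)+\delta.$$
Using (4) and letting $\delta\to0$ proves the bound.

For sharpness, let $\theta=(1+\sqrt5)/2$. Let $x=1$ with probability $1/\theta$ and $x=\theta^2$ with probability $1/\theta^2$. Then $\mathbb Ex=\theta$. Take $\bar p=\mathbb E[1/x]=3-\sqrt5$ and $f(\gamma)=\gamma^n/(1+\gamma^n)$ with $n\ge2$.

Here $\phi(\gamma)\le\min\{\gamma,1\}$, so $\Psi(m,x)\le x\min\{mx,1\}$. A feasible nondecreasing profile has $m(1)\le\bar p$, and hence
$$V^\uparrow(\bar p)\le\bar p/\theta+1=2\sqrt5-3=\rho\,\theta.$$
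On the other hand, for $s>1$, giving SNR $s$ with probability $1/s$ meets the budget and shows $V(\bar p)\ge\theta f(s)/s^2$. Let $n\to\infty$ and then $s\to1$. ∎

### C. Algorithm Design Principle

The algorithm takes as input a finite version of a nondecreasing profile.

**Definition 1.** A *plan* with peak $b<\infty$ and budget $\bar p$ consists of intervals $I_1,\dots,I_L$ as in Sec. IV-A, lotteries $Y_\ell\le b$, and numbers $0<m_1<\dots<m_L\le b$ such that
$$\mathbb EY_\ell\le m_\ell,\qquad \bar m:=\sum_\ell\pi_\ell m_\ell\le\bar p.$$
Its *value* is $W=\mathbb E\,u(Y_{\ell(x)},x)$, with the lotteries drawn independently of $x$.

**Lemma 2.** *There are plans with value arbitrarily close to $V_b^\uparrow(\bar p)$.*

*Proof.* Take a feasible nondecreasing profile $m$. Truncating it at $b$ does not change its value. Its averages $m'_\ell$ over the intervals are nondecreasing. Take the lotteries in (4), replace each by $0$ with probability $\delta$, and put $m_\ell=(1-\delta)m_\ell'+\delta\min\{b,\bar p\}\,\ell/L$. By (3) and (4), this plan has value at least $(1-\delta)(\mathbb E\,\Psi_b(m(x),x)-3\delta)$. ∎

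Fix a plan with peak $b<P$ and budget $P/K$, and put
$$\eta=\sqrt{b/P},\qquad B=\eta P.$$
A user with a good channel needs little power, but must receive $m_\ell$ on average. We supply the difference in rare bursts. Let $\tilde Y_\ell$ equal $B$ with probability $(m_\ell-\mathbb EY_\ell)/(B-\mathbb EY_\ell)$, and $Y_\ell$ otherwise. Then $\mathbb E\tilde Y_\ell=m_\ell$, and the burst probability is at most $b/B=\eta$.

A standard rearrangement argument makes the lotteries of different users fit into one slot.

**Lemma 3.** *Lotteries with values in $[0,B]$ can be drawn jointly so that their sum never exceeds its mean by more than $B$.*

*Proof.* We show by induction that the sum can be confined to an interval of length $B$. Couple the current sum and the next lottery so that one is a nondecreasing and the other a nonincreasing function of a common uniform variable. Between any two outcomes, they change in opposite directions, each by at most $B$. So the new sum changes by at most $B$. ∎

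### D. Algorithm

Put $\kappa=1/(1+\eta+\eta^2)$, $\Delta=\sqrt{2T\ln T}$ and $v=\sum_\ell\pi_\ell(m_\ell-\bar m)^2$.

**Algorithm 1.** Initially all users are trusted, and all counters $C_k,D_{k,0},\dots,D_{k,L}$ are zero. In each slot:

1. The users simultaneously report levels. If user $k$ is trusted, $r_k$ is its report. Otherwise $r_k$ is drawn independently from $\pi$.
2. Set
$$w_k=\frac{P}{\max\{P,\ b+\sum_{j\ne k}m_{r_j}\}},\qquad c_k=\min\{w_k,\ \kappa T-C_k\}.$$
3. Give user $k$ the power $\tilde Y_{r_k}$ with probability $(1-\eta)c_k$, and $0$ otherwise. Draw these $K$ lotteries jointly as in Lemma 3.
4. With $z_k=m_{r_k}-\bar m$ and $Z=\sum_jz_j$, update
$$\begin{aligned}
C_k&\leftarrow C_k+c_k,\\
D_{k,\ell}&\leftarrow D_{k,\ell}+c_k\,(\mathbf 1\{r_k=\ell\}-\pi_\ell)\qquad(1\le\ell\le L),\\
D_{k,0}&\leftarrow D_{k,0}+(z_kZ-v)/(Kb^2).
\end{aligned}$$
5. If $|D_{k,\ell}|>\Delta$ for some $0\le\ell\le L$, distrust user $k$ for the rest of the frame. Broadcast $(r_1,\dots,r_K)$.

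Since $w_k\le P/\sum_jm_{r_j}$, the mean powers in step 3 sum to at most $(1-\eta)P$. By Lemma 3, the allocated powers always sum to at most $P$.

The counters have three roles:

- $D_{k,1},\dots,D_{k,L}$ enforce the correct frequency of each report.
- $D_{k,0}$ stops users from synchronizing their large requests.
- $C_k$ caps the total weight of a user, which makes its payoff almost independent of what the others do.

## V. Selfish Channel State Reporting

### A. Definition of the Game

**Definition 2.** A *rule* specifies, for each of the $T$ slots, an exchange of messages between the base station and the users, followed by a feasible power allocation. It may be randomized and may depend on the whole past. It learns about the gains only through the messages. A *strategy* of user $k$ chooses its messages, possibly at random, from what it has observed so far. Its payoff is its mean SNR,
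$$u_k=\frac1T\,\mathbb E\sum_tp_{k,t}x_{k,t}.$$
A *Nash equilibrium* is a strategy profile in which no user can increase its payoff by changing its own strategy.

For given $K$ and $P$, we measure what the base station can achieve in two ways.

- The optimistic value $\overline U$ is the supremum of $U$ over all $T$, all rules and all their Nash equilibria.
- The pessimistic value $\underline U$ is the supremum, over sequences of rules indexed by $T$ that have Nash equilibria, of $\liminf_{T\to\infty}\inf_{\text{equilibria}}U$.

Clearly $\underline U\le\overline U\le U^\star$.

### B. Characterization of the Nash Equilibria

We first bound the performance of an arbitrary rule.

**Proposition 1.** *In every Nash equilibrium of every rule, each profile $m(x)=\mathbb E[p_{k,t}\mid x_{k,t}=x]$ is nondecreasing outside an $F$-null set. Consequently $\overline U\le KV^\uparrow(P/K)$.*

*Proof.* Fix $k$ and $t$. Given $x=x_{k,t}$, user $k$ can draw a value $x'$ whose unconditional law is $F$, and from then on play as if its gain in slot $t$ had been $x'$. This does not change the joint law of the messages, the powers and all the other gains. The user's expected SNR in the other slots is therefore unchanged, while in slot $t$ it becomes $\mathbb E[x\,m(x')]$.

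Let $y$ be an independent copy of $x$, and let $\mathcal A$ be the event $(x-y)(m(x)-m(y))<0$. Put $x'=y$ on $\mathcal A$ and $x'=x$ elsewhere. By symmetry, $x'$ has law $F$, and the user gains
$$-\tfrac12\,\mathbb E\big[(x-y)(m(x)-m(y))\,\mathbf 1_{\mathcal A}\big]$$
in slot $t$. In equilibrium this forces $\Pr(\mathcal A)=0$, which is the first claim.

By Jensen's inequality, $\mathbb E\,u(p_{k,t},x_{k,t})\le\mathbb E\,\Psi(m(x),x)$. The average of the $KT$ profiles is nondecreasing and has mean at most $P/K$. Concavity of $\Psi$ gives the second claim. ∎

We now analyze Algorithm 1. Call user $k$ *honest* if it always reports $\ell(x_{k,t})$. Write $\zeta=\sqrt{(\ln T)/T}$. The constants in $O(\cdot)$ may depend on $K$, $P$, $F$ and the plan, but not on $T$ or the strategies.

**Proposition 2.** *Fix a plan with peak $b<P$, budget $P/K$ and value $W$. Algorithm 1 has a Nash equilibrium for every $T$. Whatever the other users do, honesty is within $O(\zeta)$ of a best response. Along every sequence of Nash equilibria,*
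$$\liminf_{T\to\infty}U\ge(1-3\eta)\,KW.$$

*Proof.* We add the index $t$ to quantities computed in slot $t$. Counters denote their final values.

*Step 1: existence.* A Bayesian game with finitely many actions, independent types and bounded continuous payoffs has an equilibrium [17]. The broadcasts determine the state of the algorithm, and there are finitely many broadcast histories. At each of them, given continuation payoffs, the current slot is such a game once user $k$'s payoff is divided by $1+x_{k,t}$. This division preserves best responses.

Backward induction yields strategies that depend only on the broadcasts and the current gain. Against them, a user's private past is irrelevant, so they form a Nash equilibrium.

*Step 2: the tests.* Condition on the past and on $(r_{j,t})_{j\ne k}$. This determines $c_{k,t}$, and $x_{k,t}$ still has law $F$. If user $k$ is honest or distrusted, then $r_{k,t}$ has conditional law $\pi$. In that case the increments of $D_{k,0},\dots,D_{k,L}$ have conditional mean zero. They always lie in $[-1,1]$.

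By the maximal Azuma–Hoeffding inequality, an honest user becomes distrusted with probability at most
$$2(L+1)e^{-\Delta^2/(2T)}=2(L+1)/T.\tag{8}$$
For an arbitrary strategy, each test counter has absolute value at most $\Delta+1$ up to the moment of distrust, and is a martingale afterwards. Hence
$$\mathbb E|D_{k,\ell}|\le\Delta+1+\sqrt T=O(\zeta T)\qquad(0\le\ell\le L).\tag{9}$$

*Step 3: every user receives almost its full weight.* We have $Kv\le Kb\bar m\le bP$, so
$$\frac1T\sum_tZ_t^2=Kv+\frac{Kb^2}T\sum_jD_{j,0}\le bP+N,\qquad N:=\frac{Kb^2}T\sum_j|D_{j,0}|.$$
The function $\nu(s)=P/(P+b+\sqrt s)$ is convex and decreasing, and $\nu(bP)=\kappa$. Since $\sum_jm_{r_{j,t}}\le P+|Z_t|$, we have $w_{k,t}\ge\nu(Z_t^2)$. Thus
$$\frac1T\sum_tw_{k,t}\ge\nu(bP+N)\ge\kappa-|\nu'(bP)|\,N.$$
As $C_k=\min\{\kappa T,\sum_tw_{k,t}\}$, (9) gives, for all strategy profiles,
$$\mathbb E\,C_k/T=\kappa+O(\zeta).\tag{10}$$

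*Step 4: the payoff of a user.* Put $s_1=0$ and $s_{\ell+1}=s_\ell+\xi_\ell(m_{\ell+1}-m_\ell)$. The sequence $\ell\mapsto xm_\ell-s_\ell$ has increments $(x-\xi_\ell)(m_{\ell+1}-m_\ell)$. Its maximum $\Phi(x)$ is therefore attained at $\ell(x)$, and only there for almost every $x$. Define
$$d(x,\ell)=\Phi(x)-xm_\ell+s_\ell\ge0,\qquad\Lambda_k=\frac1T\,\mathbb E\sum_tc_{k,t}\,d(x_{k,t},r_{k,t}).$$

The payoff of user $k$ is $\frac{1-\eta}{T}\,\mathbb E\sum_tc_{k,t}x_{k,t}m_{r_{k,t}}$. We substitute $xm_r=\Phi(x)+s_r-d(x,r)$ and use
$$\mathbb E\sum_tc_{k,t}\Phi(x_{k,t})=\mathbb E\,C_k\cdot\mathbb E\,\Phi(x),\qquad\sum_tc_{k,t}s_{r_{k,t}}=\sum_{\ell=1}^Ls_\ell\,(\pi_\ell C_k+D_{k,\ell}).$$
By (9) and (10), for all strategy profiles,
$$u_k=(1-\eta)\Big[\kappa\Big(\mathbb E\,\Phi(x)+\sum_\ell\pi_\ell s_\ell\Big)-\Lambda_k\Big]+O(\zeta).\tag{11}$$

For an honest user, only slots after distrust contribute to $\Lambda_k$. Since $d(x,\ell)\le bx+s_L$ and the current gain is independent of the past, (8) gives $\Lambda_k=O(1/T)$. By (11), honesty is within $O(\zeta)$ of a best response, and every Nash equilibrium has $\Lambda_k=O(\zeta)$.

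*Step 5: the utility of the cell.* For fixed $x$, let $\alpha(x)=\mathbb E\,u(Y_{\ell(x)},x)$, so that $\mathbb E\,\alpha(x)=W$. When $r_{k,t}=\ell(x_{k,t})$, user $k$ receives $Y_{\ell(x_{k,t})}$ with probability at least $(1-\eta)^2c_{k,t}$. Its contribution to $U$ is thus at least
$$(1-\eta)^2\Big[\frac{\mathbb E\,C_k}{T}\,W-\frac1T\,\mathbb E\sum_tc_{k,t}\,\alpha(x_{k,t})\,\mathbf 1\{r_{k,t}\ne\ell(x_{k,t})\}\Big].$$

Let $d_0(x)=\min_{\ell\ne\ell(x)}d(x,\ell)$, which is positive almost surely. For each $\delta>0$, the subtracted term is at most
$$\Lambda_k/\delta+\mathbb E\big[\alpha(x)\,\mathbf 1\{d_0(x)<\delta\alpha(x)\}\big].$$
In equilibrium, this tends to zero as $T\to\infty$ and then $\delta\to0$. By (10), $\liminf U\ge(1-\eta)^2\kappa KW$. Finally, $(1-\eta)^2\kappa\ge1-3\eta$. ∎

We can now answer the question of Sec. I.

**Theorem 2.** *Fix $f$ and $F$ as in Sec. III, and let the users maximize their mean SNR.*

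*(a) For all $K$, $P$ and $0<b<P$,*
$$\underline U\ge\big(1-3\sqrt{b/P}\,\big)\,\rho\,U_b^\star.$$

*(b) If $P=K\bar p$ with $\bar p$ fixed, then*
$$\lim_{K\to\infty}\frac{\underline U}{U^\star}=\lim_{K\to\infty}\frac{\overline U}{U^\star}=\frac{V^\uparrow(\bar p)}{V(\bar p)}.$$
*The infimum of this limit over $f$, $F$ and $\bar p$ is exactly $\rho=(13-5\sqrt5)/2$.*

*(c) If $P/K\to\infty$, with $K$ fixed or not, then $\underline U/U^\star\to1$ and $U^{\rm unif}/U^\star\to0$.*

*Proof.* Lemma 2 and Proposition 2 give
$$\underline U\ge\big(1-3\sqrt{b/P}\,\big)\,K\,V_b^\uparrow(P/K).\tag{12}$$
Part (a) is trivial if the first factor is negative. Otherwise it follows from (12), Theorem 1 and (2).

For (b), let $K\to\infty$ and then $b\to\infty$ in (12). Together with Proposition 1, this shows that $\underline U/K$ and $\overline U/K$ tend to $V^\uparrow(\bar p)$.

By (2), $U^\star/K\le V(\bar p)$. Conversely, take the lotteries in (4) for any feasible profile, and replace each by $0$ with probability $\delta$. Draw them independently according to the true levels, and allocate them if their sum is at most $P$. By the law of large numbers, the draws of the users other than $k$ sum to at most $P-b$ with probability tending to one. This event is independent of user $k$'s gain and draw. Letting $\delta\to0$ and $b\to\infty$ gives $U^\star/K\to V(\bar p)$. Theorem 1 identifies the infimum of the ratio.

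For (c), take $b=\sqrt{P/K}$ and the constant profile $m=b$, which is feasible once $P/K\ge1$. Then
$$V_b^\uparrow(P/K)\ge\phi^*\,\mathbb E\big[x\,\mathbf 1\{x\ge\gamma^*/b\}\big]\to\phi^*\,\mathbb Ex.$$
Since $b/P\to0$ and $U^\star\le K\phi^*\,\mathbb Ex$, (12) gives the first limit. The second follows from $U^{\rm unif}/K\le K/P$. ∎

**Remark.** Bursts are cheap under (1) because a burst spoils only one of the ratios being averaged. The result is therefore tied to this metric. It does not, however, require extra energy. Let $K\bar p'$ be the mean total power of an allocation attaining $U_b^\star$. Then (2) holds with $\bar p'$ in place of $P/K$, so plans with budget $\bar p'$ already give (a). By (9) and (10), Algorithm 1 then radiates at most $K\bar p'+O(\zeta)$ Watts on average.

### C. Users Who Maximize Their Rate

A user whose payoff is logarithmic in the SNR gains little from a burst. This changes the answer.

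**Proposition 3.** *Replace the payoff of user $k$ by $\frac1T\mathbb E\sum_t\ln(1+p_{k,t}x_{k,t})$. For every $f$ and $\delta>0$, there is a fading law with finitely many states such that, for all $K$, $T$ and $P\ge K\gamma^*$, every Nash equilibrium of every rule has $U\le\delta U^\star$.*

*Proof.* Let $M,A>1$. Let the gain be $x_i=M^i$ with probability $c_0/x_i$ for $i=1,\dots,n$, where $c_0$ normalizes. The budget allows SNR $\gamma^*$ for every user, so $U^\star=Kc_0n\phi^*$.

Fix $k$ and $t$, write $p=p_{k,t}$, and let $\mathbb E_i$ and $\Pr_i$ denote conditioning on $x_{k,t}=x_i$. As in Proposition 1, the user can exchange equal probability masses of the states $x_i$ and $x_{i+1}$ without affecting other slots. Equilibrium therefore requires
$$\mathbb E_i\,g_i(p)\le\mathbb E_{i+1}\,g_i(p),\qquad g_i(p)=\log_M\frac{1+px_{i+1}}{1+px_i}\in[0,1].$$

Put $\beta=\log_M(1+A)$. Then $g_i\le\beta$ when $px_{i+1}\le A$, and $g_i\ge1-\beta$ when $px_i\ge1/A$. With $H_i=\Pr_i(px_i>A)$ and $J_i=\Pr_i(1/A\le px_i\le A)$, we obtain
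$$H_i+J_i-\beta\le H_{i+1}+\beta\qquad(i<n).$$
Adding these inequalities and $H_n+J_n\le1$ gives $\sum_iJ_i\le1+2n\beta$.

Let $\phi_A$ be the supremum of $\phi$ outside $[1/A,A]$. Then $\mathbb E\,u(p,x_{k,t})\le c_0\sum_i(\phi^*J_i+\phi_A)$, so
$$U/U^\star\le1/n+2\beta+\phi_A/\phi^*.$$
Since $\phi_A\to0$ as $A\to\infty$, it remains to choose $n$ and $A$ large, and then $M$ large. ∎

## VI. Numerical Results

We return to SNR-maximizing users and take the scenario of [1], with Rayleigh fading and $f(\gamma)=e^{-a/\gamma}$. Measuring power in units of $a/\mathbb Ex$, we may assume that $a=1$ and that $x$ is exponential with mean one. Then $\Psi(m,x)=x\psi(mx)$, where
$$\psi(s)=\begin{cases}4e^{-2}s,&s\le1/2,\\ e^{-1/s}/s,&1/2\le s\le1,\\ e^{-1},&s\ge1\end{cases}$$
is the least concave nondecreasing majorant of $\phi$. In this case the best profile has a simple form.

**Proposition 4.** *In this scenario, $V^\uparrow(\bar p)$ is attained by a profile $m_0\mathbf 1\{x>\tau\}$, where $\tau>0$, $m_0=\bar pe^\tau$, and $\mathbb E[x^2\psi'(m_0x)\mid x>\tau]=4e^{-2}\tau^2$.*

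*Proof.* For $\tau>0$, put $m_0=\bar pe^\tau$, $\lambda=4e^{-2}\tau^2$ and $G(x)=x^2\psi'(m_0x)-\lambda$. The function $s^2\psi'(s)$ increases on $[0,1/2]$, decreases on $[1/2,1]$, and vanishes afterwards.

The quantity $\mathbb E[G(x)\mid x>\tau]$ is continuous in $\tau$. It is positive for small $\tau$ and negative once $m_0\tau\ge1/2$. Choose $\tau$ at which it vanishes. Then $m_0\tau<1/2$ and $G(\tau)=0$, so on $(\tau,\infty)$ the function $G$ is first positive and then negative. Hence every feasible nondecreasing $m$ satisfies
$$\mathbb E\big[G(x)(m(x)-m_0)\,\mathbf 1\{x>\tau\}\big]\le0.$$
For $x\le\tau$ we have $\Psi(m,x)\le\lambda m$. For $x>\tau$, concavity gives $\Psi(m,x)\le\Psi(m_0,x)+(G(x)+\lambda)(m-m_0)$. Taking expectations and using $\mathbb E\,m(x)\le\bar p=m_0e^{-\tau}$ proves optimality. ∎

Thus the mean power depends only on whether the gain exceeds $\tau$. The rest of the CSI determines how this power is spread over the outcomes of the lottery.

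The table compares utilities per user in the limit of many users. Uniform power yields $2\bar p^{-3/2}\mathsf K_1(2/\sqrt{\bar p})$, where $\mathsf K_1$ is the modified Bessel function of the second kind. The constant profile gives $V^\uparrow(\bar p)\ge(1+1/\bar p)e^{-1-1/\bar p}$, and $V(\bar p)\le e^{-1}$.

| $\bar p$ | Equilibrium of [1] | Best rule, selfish CSI | True CSI |
|---|---|---|---|
| 4 | 0.1505 | ≥ 0.3581 | ≤ 0.3679 |
| 16 | 0.0518 | ≥ 0.3671 | ≤ 0.3679 |
| 100 | 0.0096 | ≥ 0.3678 | ≤ 0.3679 |

A base station that ignores all reports and picks the best constant power obtains about $0.29$ at these budgets. The remaining gain requires informative feedback.

The loss also vanishes when $P$ is fixed and $K\to\infty$. Since $u(p,x)\le4e^{-2}px^2$,
$$U^\star\le4e^{-2}P\,\mathbb E\max_kx_k^2\sim4e^{-2}P\ln^2K.$$
Let $\tau$ solve $Ke^{-\tau}=2\tau P$, so that $\tau\sim\ln K$, and put $b=1/(2\tau)$. The profile $b\,\mathbf 1\{x>\tau\}$ gives $KV_b^\uparrow(P/K)\ge4e^{-2}P\tau^2$. By (12), $\underline U/U^\star\to1$.

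Memory is essential for this last result. When $T=1$, a user can imitate any gain at no later cost, so its equilibrium profile is constant. Every one-slot rule therefore has equilibrium utility at most $4e^{-2}P\,\mathbb Ex^2=8e^{-2}P$, a vanishing fraction of $U^\star$.

## VII. Conclusion

We determined how much energy efficiency a large cell must lose, over long frames, when SNR-maximizing users control their CSI reports and fading is i.i.d. with a known law. Selfish reporting forces mean power to be nondecreasing in the channel gain. This costs at most the fraction $(5\sqrt5-11)/2\approx9.02\%$ of the optimum, and two-state channels with steep efficiency functions approach this loss. Lotteries and tests on past reports approach the best achievable value in every Nash equilibrium.

We have not optimized the frame length. It also remains open to find the best rule under time-correlated fading, under unknown fading statistics, and for rate-maximizing users on Rayleigh channels.
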